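\documentclass[oneside,english,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title[Worst-case rate of almost cyclic Dykstra's algorithm]{The worst-case linear rate of an almost cyclic Dykstra's algorithm for polyhedral problems with independent active constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider Dykstra's algorithm for polyhedra whose active normals are linearly independent, with Gram matrix of condition number at most $\kappa>1$. We show that near the solution, the worst contraction factor of an almost cyclic pass of $w$ steps is $1-w^{-\beta(\kappa)+o(1)}$, where $\beta(\kappa)\in(0,1)$ is given by an extremal problem for functions of one variable. The upper bound allows SHQP steps built from the given halfspaces. The lower bound needs only $O(\log w)$ halfspaces, projected onto one at a time, so the same exponent governs the methods of Hildreth, Kaczmarz and Gauss--Seidel. We prove that $\beta(\kappa)\sim(\kappa-1)/\pi$ as $\kappa\to1$ and $1-\beta(\kappa)\sim4/(\pi\sqrt{\kappa})$ as $\kappa\to\infty$.
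\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $C_1,\dots,C_m$ be polyhedra in a Hilbert space $X$ whose intersection $C$ is nonempty, and let $d\in X$. The best approximation problem is
\begin{equation}\label{eq:BAP}
(BAP)\qquad\min\ \tfrac12\|x-d\|^2\quad\text{s.t.}\quad x\in C=C_1\cap\cdots\cap C_m .
\end{equation}
We ask how fast Dykstra's algorithm solves it when some sets are visited more often than others.

\subsection{Almost cyclic sampling and the SHQP step}

Dykstra's algorithm \cite{Dyk} is block coordinate minimization applied to the dual of \eqref{eq:BAP} \cite{Han,GM}. For halfspaces it is Hildreth's method. For hyperplanes it is Kaczmarz's method, that is, the Gauss--Seidel method for the Gram matrix of the normals.

The sampling is \emph{almost cyclic} if the run splits into cycles of at most $w$ steps, each of which visits every set. Pang \cite{Pang16,Pang17} also allows supporting halfspace--quadratic programming (SHQP) steps, which optimize several dual blocks together.

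\subsection{Known linear rates}

Iusem and De Pierro \cite{IDP} proved asymptotic linear convergence for halfspaces under almost cyclic sampling. Deutsch and Hundal \cite{DH94} gave a rate in terms of angles, and Luo and Tseng \cite{LT} treated general polyhedra in cyclic order.

Pang \cite{Pang17} combined general polyhedra, almost cyclic sampling and SHQP steps, and obtained two bounds for the contraction in one cycle. The first \cite[Theorem 5.6]{Pang17} has the form $1-c/w$, where $c$ comes from a regularity constant of the active hyperplanes. The second \cite[Theorem 6.10]{Pang17} does not involve $w$. It rests on a product of squared sines \cite{DH97}, which can be exponentially small in the number of active constraints. These bounds leave open how the rate depends on $w$ when the conditioning is fixed and the number of constraints is not.

\subsection{Other related results}

When each of $m$ hyperplanes is visited once, Oswald \cite{Osw} proved the factor $1-c/\log^2m$ for a fixed condition number. See also \cite{OZ}, and \cite{YD} for recent tight bounds in cyclic order. The identity of Xu and Zikatanov \cite{XZ}, which Park \cite{Park} has extended to Dykstra's algorithm, gives the contraction factor of a given instance and order as the value of a variational problem. Our question concerns the worst instance and order.

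Long products of projections can move a vector far while hardly shortening it. This is the mechanism of the divergence examples of Paszkiewicz and of Kopeck\'a and M\"uller \cite{KM}, in which the conditioning is unbounded. Holroyd \cite{Hol} showed that extra updates can delay the mixing of a spin system.

\subsection{Contributions of this paper}

We determine the power of $w$ in the worst case. Below, $v$ is the dual objective \eqref{eq:v}, whose infimum is $0$, and a cycle is one run of Algorithm \ref{alg:cycle}.

\begin{thm}\label{thm:main}
(Worst-case rate) Let $\kappa>1$, and let $\beta(\kappa)$ be as in Definition \ref{def:sigma}.
\begin{enumerate}
\item Let $\beta(\kappa)<\alpha<1$. There is $c=c(\kappa,\alpha)>0$ with the following property. Suppose the active unit normals are linearly independent, with Gram matrix of condition number at most $\kappa$, and the SHQP steps use only the given halfspaces. Then every cycle of $w$ steps in the local phase (Definition \ref{def:local}) multiplies $v$ by at most $1-cw^{-\alpha}$.
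\item Let $0<\alpha<\beta(\kappa)$. For all large $w$ there is a problem as in (1) whose sets are $O(\log w)$ halfspaces, with a cycle of $w$ projections and no SHQP steps, and a warm start in the local phase, such that every repetition of the cycle multiplies $v>0$ by at least $1-w^{-\alpha}$.
\item We have $\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}\le\beta(\kappa)<1$, and
\begin{align*}
\beta(\kappa)&=\frac{\kappa-1}{\pi}+O\big((\kappa-1)^2\big)&&\text{as }\kappa\to1,\\
\beta(\kappa)&=1-\frac{4}{\pi\sqrt\kappa}+O(\kappa^{-3/4})&&\text{as }\kappa\to\infty.
\end{align*}
\end{enumerate}
\end{thm}

So for independent active normals, the loss linear in $w$ is never the true order. A power of $w$ is nevertheless lost, even when the normals are nearly orthonormal. The worst case already occurs for the simplest form of the method, one halfspace per step, in dimension $O(\log w)$. Polyhedral blocks and SHQP steps do not make the exponent worse.

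The proof treats each dual coordinate as a function of time. A coordinate moves only when its residual is being set to zero, so the coordinate and its residual nearly satisfy a complementarity relation. The exponent is decided by the least angle between complementary functions in a fractional Sobolev space. A large angle gives (1). A small angle gives a finite system that converts an oscillation of one scalar into a long motion without decreasing the objective. We prove (2) by letting copies of this system drive one another.

Two limitations should be stated. We have not found a closed form for $\beta(\kappa)$, and we do not know whether the lower bound in (3) is an equality. We also do not treat dependent active normals, or SHQP steps with aggregated halfspaces, both of which \cite{Pang17} allows.

\subsection{Notation}

We put $\theta=(\kappa-1)/(\kappa+1)$. The Fourier transform is $\hat u(\xi)=\int u(t)e^{-i\xi t}dt$, and $\|\cdot\|_2$ is the norm of $L^2(\R)$. For a positive definite matrix $A$, we write $\|z\|_A^2=\langle Az,z\rangle$. The letter $K$ denotes a constant that may change from line to line.

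\section{Algorithm statement}

\begin{assumption}\label{ass}
(Polyhedral setting) We have $P_C(d)=0$. There is a partition $R_1,\dots,R_m$ of $\{1,\dots,N\}$ such that
\[
C_i=\bigcap_{r\in R_i}\mathcal H_r,\qquad\mathcal H_r=\{x:\langle n_r,x\rangle\le c_r\},\qquad\|n_r\|=1.
\]
The active normals, those with $c_r=0$, are linearly independent, and their Gram matrix has condition number at most $\kappa$.
\end{assumption}

The first condition is a choice of origin. The dual objective is
\begin{equation}\label{eq:v}
v(e_1,\dots,e_m)=\tfrac12\|x\|^2+\sum_{i=1}^m\delta^*(e_i,C_i),\qquad x=d-\sum_{i=1}^me_i,
\end{equation}
where $\delta^*$ is the support function. We have $\inf v=0$ and $v\ge\frac12\|x\|^2$ \cite[Theorem 3.1]{Pang17}.

\begin{alg}\label{alg:cycle}
(One cycle) Starting from $e$ with $v(e)<\infty$, perform $w$ steps of the following kinds, with at least one projection step for every $i$.
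\begin{itemize}
\item Projection step: choose $i$ and replace $e_i$ by $x+e_i-P_{C_i}(x+e_i)$. This minimizes $v$ over $e_i$.
\item SHQP step: choose $S\subset\{1,\dots,m\}$. For $i\in S$, let $P_i$ be an intersection of some of the $\mathcal H_r$, $r\in R_i$, with $\delta^*(e_i,P_i)=\delta^*(e_i,C_i)$. Minimize \eqref{eq:v} over $(e_i)_{i\in S}$, with $P_i$ in place of $C_i$.
\end{itemize}
\end{alg}

This is \cite[Algorithm 4.2]{Pang17} with the polyhedra $P_i$ restricted as shown, and with both kinds of step counted. Neither kind increases $v$.

\begin{defn}\label{def:local}
(Local phase) Let $\gamma$ be the least positive $c_r$, or $\infty$ if there is none. A cycle is in the local phase if at its start $v(e)<\gamma^2/2$ and $\delta^*(e_i,C_i)=0$ for all $i$.
\end{defn}

We prove the upper bound for a larger class of methods.

\begin{defn}\label{def:descent}
(Descent cycle) Let $F(y)=f(y)+\sum_{r=1}^N\varphi_r(y_r)$ on $\R^N$, where each $\varphi_r$ is proper, closed and convex, and $f$ is $(1-\theta)$-strongly convex with a $(1+\theta)$-Lipschitz gradient. Let $Q_1,\dots,Q_w$ cover $\{1,\dots,N\}$, and let $L>0$. Points $y^0,\dots,y^w$ in the domain of $F$, with $\Delta_t=y^t-y^{t-1}$, form a descent cycle if for every $t$:
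\begin{enumerate}
\item $\Delta_t$ is supported in $Q_t$;
\item $\|\Delta_t\|^2\le L\,\big(F(y^{t-1})-F(y^t)\big)$;
\item there are $\epsilon^t_r\in\nabla_rf(y^t)+\partial\varphi_r(y_r^t)$, $r\in Q_t$, with $\|\epsilon^t\|\le L\|\Delta_t\|$.
\end{enumerate}
\end{defn}

These are blockwise versions of the conditions in \cite{ABS}. Exact minimization over the coordinates in $Q_t$ satisfies them with $L=2/(1-\theta)$. Block proximal gradient steps with step size $1/(1+\theta)$, as in \cite{TY}, also satisfy them. After scaling, the least squares lasso with a design matrix of full column rank is an example of such an $F$.

\begin{prop}\label{prop:reduce}
(Reduction to descent cycles) Let Assumption \ref{ass} hold.
\begin{enumerate}
\item If $v<\gamma^2/2$ at the start of a cycle, then all later cycles are in the local phase.
\item A cycle in the local phase is a descent cycle with $L=2/(1-\theta)$, for a function $F$ with $\min F=0$ that equals a fixed positive multiple of $v$ along the cycle.
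\end{enumerate}
\end{prop}

\begin{proof}
We argue as in \cite[Lemma 5.1]{Pang17}. Regard a projection step as the case $S=\{i\}$, $P_i=C_i$. After a step, optimality says that each updated $e_i$ is normal to $P_i$ at the new point $x$. If $v<\gamma^2/2$, then $\|x\|<\gamma$, so only active halfspaces can be tight at $x$. Hence $e_i$ is a nonnegative combination of the active normals of $P_i$, and $\delta^*(e_i,C_i)=0$. This proves (1).

In the local phase, every $e_i$ is therefore uniquely of the form $\sum y_rn_r$, with $y_r\ge0$ and $r\in R_i$ active. Then
\[
v=\tfrac12\Big\|d-\sum_{r\text{ active}}y_rn_r\Big\|^2 .
\]
Before a step, $\delta^*(e_i,P_i)=0$ for $i\in S$, so the multipliers of the halfspaces omitted from $P_i$ vanish. They also vanish after the step. Thus the step minimizes the displayed function exactly over the active multipliers $y_r\ge0$ that occur in the $P_i$. The minimum over all $y\ge0$ is $0$, because $d$ is normal to $C$ at $0$. Finally, scale the function so that its Hessian has spectrum in $[1-\theta,1+\theta]$.
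\end{proof}

\section{An extremal problem in one variable}

Let $\mathcal L$ be the space of Lipschitz functions $u:\R\to\R$ whose derivative has compact support. For $0<\alpha<1$, put $A_\alpha=\Gamma(\alpha)\cos(\pi\alpha/2)/\pi$ and
\begin{equation}\label{eq:ip}
\langle u,z\rangle_\alpha=\frac1{2\pi}\int|\xi|^{\alpha-1}\widehat{u'}\,\overline{\widehat{z'}}\,d\xi=A_\alpha\iint\frac{u'(t)z'(s)}{|t-s|^\alpha}\,ds\,dt .
\end{equation}
This defines the Sobolev seminorm of order $(1+\alpha)/2$. We use two standard facts:
\begin{gather}
\|u\|_\alpha^2=\alpha(1+\alpha)A_\alpha\int_0^\infty\|u(\cdot+\ell)-u\|_2^2\,\frac{d\ell}{\ell^{2+\alpha}},\label{eq:gag}\\
|u(t)-u(s)|^2\le K_\alpha|t-s|^\alpha\|u\|_\alpha^2.\label{eq:morrey}
\end{gather}
The first follows from Fubini's theorem. The second is the Cauchy--Schwarz inequality on the Fourier side. For vector-valued $u$ we sum $\|\cdot\|_\alpha^2$ over the components. By \eqref{eq:gag}, a $\lambda$-Lipschitz map $\Phi$ then satisfies $\|\Phi\circ u\|_\alpha\le\lambda\|u\|_\alpha$.

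\begin{defn}\label{def:sigma}
(The exponent) A pair $(y,g)$ in $\mathcal L$ is \emph{complementary} if $g\,y'=0$ almost everywhere. Let
\[
\sigma(\alpha)=\inf\frac{\|y-g\|_\alpha}{\|y\|_\alpha},\qquad\beta(\kappa)=\inf\{\alpha\in(0,1):\sigma(\alpha)>\theta\},
\]
where the first infimum is over complementary pairs with $y$ nonconstant.
\end{defn}

Since $g$ can be rescaled, $\sqrt{1-\sigma(\alpha)^2}$ is the supremum of $|\langle y,g\rangle_\alpha|$ over complementary pairs with $\|y\|_\alpha=\|g\|_\alpha=1$.

\begin{lem}\label{lem:smooth}
(Smooth pairs) The value $\sigma(\alpha)$ is unchanged if we require $y,g\in C_c^\infty(\R)$ and $\supp g\cap\supp y'=\emptyset$.
\end{lem}

\begin{proof}
Replace $g$ by $\sign(g)(|g|-\eta)_+$. Its support has positive distance from $\{g=0\}\supset\supp y'$. As $\eta\to0$, its derivative tends to $g'$ boundedly almost everywhere, so it converges in $\|\cdot\|_\alpha$ by \eqref{eq:ip}. A linear ramp of fixed height and length $R$ has seminorm $O(R^{-\alpha/2})$. By adding long ramps far away, we make first $g$ and then $y$ compactly supported, keeping the two supports apart. Then mollify.
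\end{proof}

\begin{lem}\label{lem:test}
(Test functions) We have $\sigma(\alpha)\le\sin(\pi\alpha/2)$.
\end{lem}

\begin{proof}
Let $y'=|t|^{\alpha/2-1}1_{[-R,-1]}$ and $g'=t^{\alpha/2-1}1_{[1,R]}$, with $g(0)=0$. Substitute $s=t\tau$ in \eqref{eq:ip}. As $R\to\infty$,
\begin{align*}
\|y\|_\alpha^2=\|g\|_\alpha^2&\sim2A_\alpha\,\mathrm B(\tfrac\alpha2,1-\alpha)\log R,\\
\langle y,g\rangle_\alpha&\sim A_\alpha\,\mathrm B(\tfrac\alpha2,\tfrac\alpha2)\log R,
\end{align*}
where $\mathrm B$ is the beta function. By the reflection formula, the ratio of the second quantity to the first tends to $\cos(\pi\alpha/2)$.
\end{proof}

The next two lemmas show that this bound is asymptotically exact at both ends. The first uses the sectoriality of fractional derivatives, in the manner of Kato \cite{Kato}.

\begin{lem}\label{lem:small}
(Small $\alpha$) There is an absolute constant $K$ such that $\sigma(\alpha)\ge\sin(\pi\alpha/2)/(1+K\alpha)$ for $0<\alpha\le\frac12$.
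\end{lem}

\begin{proof}
Put $\varsigma=\sin(\pi\alpha/2)$ and $k=(1-\alpha)/\Gamma(\alpha)$, so $k\le K\varsigma$. For real $L^2$ functions for which the first integral below is finite, define
\[
[\phi]^2=\frac1{2\pi}\int|\xi|^{1-\alpha}|\hat\phi|^2d\xi,\qquad\mathcal B(\phi_1,\phi_2)=\frac1{2\pi}\int(i\xi)^{1-\alpha}\hat\phi_1\overline{\hat\phi_2}\,d\xi.
\]
Since $(i\xi)^{1-\alpha}=k\int_0^\infty(1-e^{-i\xi\ell})\ell^{\alpha-2}d\ell$, we have
\begin{align}
\mathcal B(\phi_1,\phi_2)&=k\int_0^\infty\ell^{\alpha-2}\int\phi_1(t)\big(\phi_2(t)-\phi_2(t+\ell)\big)\,dt\,d\ell,\label{eq:B1}\\
\mathcal B(\phi,\phi)=\varsigma[\phi]^2&=\frac k2\int_0^\infty\ell^{\alpha-2}\|\phi-\phi(\cdot+\ell)\|_2^2\,d\ell.\label{eq:B2}
\end{align}
Take a pair as in Lemma \ref{lem:smooth}, and let
\[
\psi(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_{-\infty}^t\frac{y(t)-y(s)}{(t-s)^{1+\alpha}}\,ds .
\]
Then $\hat\psi=(i\xi)^\alpha\hat y$, so $[\psi]=\|y\|_\alpha$ and $\mathcal B(\psi,\phi)=\int y'\phi$.

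Cover $\supp g$ by finitely many disjoint compact intervals $I=[a_I,b_I]$ on which $y'=0$. Let $\tilde\psi$ equal $\psi(b_I)$ on each $I$ and $\psi$ elsewhere, and put $\chi=\psi-\tilde\psi$. The function $\chi$ is piecewise smooth with compact support, so $[\chi]<\infty$. We have $\int\tilde\psi g'=0$ and $\int\tilde\psi y'=\int\psi y'=\varsigma\|y\|_\alpha^2$. Hence
\begin{equation}\label{eq:psi}
\varsigma\|y\|_\alpha^2\le[\tilde\psi]\,\|y-g\|_\alpha,\qquad\varsigma[\tilde\psi]^2=\varsigma\|y\|_\alpha^2-\mathcal B(\chi,\tilde\psi).
\end{equation}

For $t\in I$, the function $y$ is constant on $[t,b_I]$, so
\[
\chi(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\big(y(t)-y(t-\ell)\big)\big(\ell^{-1-\alpha}-(\ell+b_I-t)^{-1-\alpha}\big)\,d\ell .
\]
We have $\int_0^\infty(\ell^{-1-\alpha}-(\ell+1)^{-1-\alpha})^2\ell^{2+\alpha}d\ell\le6$. Scaling and the Cauchy--Schwarz inequality therefore give
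\[
\chi(t)^2(b_I-t)^{\alpha-1}\le K\alpha^2\int_0^\infty\big(y(t)-y(t-\ell)\big)^2\ell^{-2-\alpha}d\ell .
\]
In \eqref{eq:B1} for $\mathcal B(\chi,\tilde\psi)$, only $t\in I$ and $\ell>b_I-t$ contribute. By the Cauchy--Schwarz inequality, \eqref{eq:B2} and \eqref{eq:gag},
\[
|\mathcal B(\chi,\tilde\psi)|\le K\sqrt{k\varsigma}\,[\tilde\psi]\Big(\sum_I\int_I\chi^2(b_I-t)^{\alpha-1}dt\Big)^{1/2}\le K\varsigma\alpha[\tilde\psi]\,\|y\|_\alpha .
\]
Here we used that $\alpha A_\alpha$ is bounded below for $\alpha\le\frac12$. The identity in \eqref{eq:psi} now gives $[\tilde\psi]\le(1+K\alpha)\|y\|_\alpha$, and the inequality in \eqref{eq:psi} finishes the proof.
\end{proof}

\begin{lem}\label{lem:large}
(Large $\alpha$) There is an absolute constant $K$ such that, for $\varepsilon=1-\alpha\le\frac12$,
\[
\sqrt{1-\sigma(\alpha)^2}\le\tfrac\pi2\varepsilon+K\varepsilon^{3/2}.
\]
\end{lem}

\begin{proof}
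Take a pair as in Lemma \ref{lem:smooth} with $\|y\|_\alpha=\|g\|_\alpha=1$. For $h>0$, let $p_h(t)$, $q_h(t)$ and $g_h(t)$ be the averages of $y'$, $g'$ and $g$ over $J=[t,t+h]$. Define
\[
T_h=\int p_h(t)\int_h^\infty\frac{g_h(t+\ell)-g_h(t-\ell)}{\ell^2}\,d\ell\,dt .
\]
The operator $u\mapsto\int_h^\infty(u(\cdot+\ell)+u(\cdot-\ell)-2u)\ell^{-2}d\ell$ has a Fourier multiplier of modulus at most $\pi|\xi|$. Put absolute values inside $T_h$ and apply this to $u=|g_h|$, for which $|u'|=|q_h|$ almost everywhere. We get
\begin{equation}\label{eq:Th}
|T_h|\le\pi\|p_h\|_2\|q_h\|_2+\frac2h\int|p_hg_h| .
\end{equation}

We bound the last term by complementarity. Let $h\eta_h(t)$ be the largest deviation of $y$ or $g$ from its chord on $J$. Suppose $p_h(t)\ne0$. Then $g$ has a zero in $J$, so $|g_h|\le h(|q_h|+2\eta_h)$. If $|q_h|>4\eta_h$, the zeros of $g$ in $J$ lie in an interval shorter than $h/2$. In that case $y$ is constant on a subinterval of length $h/4$, which forces $|p_h|\le8\eta_h$. In all cases,
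\begin{equation}\label{eq:pg}
|p_hg_h|/h\le10\,\eta_h\,(|p_h|+|q_h|).
\end{equation}

We integrate against $d\nu=\varepsilon h^{\varepsilon-1}dh$. Put $S(z)=(\sin(z/2)/(z/2))^2$ and $b(z)=2\int_z^\infty\ell^{-2}\sin\ell\,d\ell$. Then $b(z)=2\log(1/z)+O(1)$ for $z\le1$, and $b$ is bounded for $z\ge1$. Plancherel's theorem gives
\begin{align*}
\int\|p_h\|_2^2d\nu=\int\|q_h\|_2^2d\nu&=\varepsilon\int_0^\infty S(z)z^{\varepsilon-1}dz=1+O(\varepsilon),\\
\int T_h\,d\nu&=\langle y,g\rangle_\alpha\,\varepsilon\int_0^\infty S(z)b(z)z^{\varepsilon-1}dz=\Big(\frac2\varepsilon+O(1)\Big)\langle y,g\rangle_\alpha .
\end{align*}
Let $\omega(h)$ be the sum of $h^{-1}\|u(\cdot+h)-2u(\cdot+h/2)+u\|_2$ over $u\in\{y,g\}$. Plancherel's theorem also gives $\int\omega^2d\nu\le K\varepsilon$. Expand the deviation from the chord in dyadic hat functions. Level $j$ has $2^j$ coefficients, each half of a second difference on an interval of length $2^{-j}h$. Hence $\|\eta_h\|_2\le\sum_{j\ge0}2^{-j/2}\omega(2^{-j}h)$, and
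\[
\Big(\int\|\eta_h\|_2^2d\nu\Big)^{1/2}\le K\sqrt\varepsilon\sum_{j\ge0}2^{-j(1-\varepsilon)/2}\le K\sqrt\varepsilon .
\]
Now \eqref{eq:Th} and \eqref{eq:pg} give $(2/\varepsilon-K)|\langle y,g\rangle_\alpha|\le\pi+K\sqrt\varepsilon$. Together with $|\langle y,g\rangle_\alpha|\le1$, this proves the lemma.
\end{proof}

\begin{lem}\label{lem:mono}
(Monotonicity) The function $\sigma$ is strictly increasing on $(0,1)$.
\end{lem}

\begin{proof}
Let $\alpha<\alpha'$, let $(y,g)$ be complementary, and put $u=y-g$. For $J=[a,a+\ell]$, let $u_J$ be the continuous function that equals $u$ on $J$ and is constant on each side of $J$. Define $y_J$ and $g_J$ in the same way. Let $\phi_J$ vanish on $J$ and have derivative $1_{J+2\ell}$. The pair $(y_J,g_J+\lambda\phi_J)$ is complementary for every $\lambda\in\R$, so
\begin{equation}\label{eq:loc}
\sigma(\alpha)^2\|y_J\|_\alpha^2\le\|u_J\|_\alpha^2-\langle u_J,\phi_J\rangle_\alpha^2/\|\phi_J\|_\alpha^2 .
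\end{equation}
Integrate against $\ell^{\alpha-\alpha'-2}da\,d\ell$. The intervals containing both $s$ and $t$ have measure proportional to $|t-s|^{\alpha-\alpha'}$. By \eqref{eq:ip}, the integral of $\|u_J\|^2_\alpha$ is thus $K_1\|u\|_{\alpha'}^2$ with $K_1=K_1(\alpha,\alpha')>0$, and likewise for $y$.

The last term of \eqref{eq:loc} equals $\ell^{-\alpha}\big(\int u'(t)\chi(\frac{t-a}\ell)dt\big)^2$ for a fixed bounded $\chi\ne0$ supported in $[0,1]$. By Plancherel's theorem its integral is $K_2\|u\|_{\alpha'}^2$, where $K_2=\int_0^\infty\ell^{-\alpha'}|\hat\chi(\ell)|^2d\ell>0$. Hence
\[
\sigma(\alpha)^2\le(1-K_2/K_1)\,\sigma(\alpha')^2 .
\]
With Lemma \ref{lem:small}, this shows first that $\sigma>0$ everywhere, and then that $\sigma(\alpha)<\sigma(\alpha')$.
\end{proof}

\begin{prop}\label{prop:beta}
(Properties of the exponent) We have $\sigma(\alpha)<\theta$ for $\alpha<\beta(\kappa)$ and $\sigma(\alpha)>\theta$ for $\alpha>\beta(\kappa)$. Theorem \ref{thm:main}(3) holds.
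\end{prop}

\begin{proof}
Lemma \ref{lem:large} gives $\sigma(\alpha)\to1$ as $\alpha\to1$, so $\beta(\kappa)<1$. The first assertion follows from Lemma \ref{lem:mono}. Lemma \ref{lem:test} gives $\beta(\kappa)\ge\alpha_0:=\frac2\pi\arcsin\theta$.

Let $K'$ be a large constant. For $\kappa$ near $1$, Lemma \ref{lem:small} gives $\sigma(\alpha_0+K'\alpha_0^2)>\theta$. For large $\kappa$, put $k=\sqrt{1-\theta^2}=2\sqrt\kappa/(\kappa+1)$. Lemma \ref{lem:large} gives $\sigma(1-\frac2\pi k+K'k^{3/2})>\theta$, while $\alpha_0=1-\frac2\pi\arcsin k$. The two expansions follow.
\end{proof}

\section{The linear rate 1: An upper bound for every order}

\begin{thm}\label{thm:upper}
(Contraction in one cycle) Let $\beta(\kappa)<\alpha<1$. There is $c=c(\kappa,\alpha,L)>0$ such that every descent cycle satisfies
\[
F(y^w)-\min F\le(1-cw^{-\alpha})\big(F(y^0)-\min F\big).
\]
\end{thm}

\begin{proof}
Constants here depend only on $\kappa$, $\alpha$ and $L$. Put $D=\sum_t\|\Delta_t\|^2$, so that $D\le L(F(y^0)-F(y^w))$. Set $Q_0=Q_{w+1}=\emptyset$ and $\Delta_0=\Delta_{w+1}=0$. Define
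\[
\Phi_r(y)=\prox_{\varphi_r}\big(y_r-\nabla_rf(y)\big),\qquad R(y)=y-\Phi(y).
\]
The map $y\mapsto y-\nabla f(y)$ is $\theta$-Lipschitz. Hence so is $\Phi$, and $R$ is $2$-Lipschitz.

For $r\in Q_t$, condition (3) of Definition \ref{def:descent} says that
\[
y_r^t=\prox_{\varphi_r}\big(y^t_r-\nabla_rf(y^t)+\epsilon_r^t\big),
\]
so $|R_r(y^t)|\le|\epsilon_r^t|$. Let $g^t$ be $R(y^t)$ with the coordinates in $Q_t\cup Q_{t+1}$ replaced by $0$. Then
\begin{equation}\label{eq:gt}
\|R(y^t)-g^t\|\le L\|\Delta_t\|+(L+2)\|\Delta_{t+1}\| .
\end{equation}
Let $y(\cdot)$ and $g(\cdot)$ interpolate $y^t$ and $g^t$ linearly on $[0,w]$, and be constant on each side. On $[t-1,t]$ we have $g_r=0$ if $r\in Q_t$, and $y_r'=0$ otherwise. So every pair $(y_r,g_r)$ is complementary.

Put $E=R\circ y-g$. By \eqref{eq:gt}, almost everywhere on $[t-1,t]$,
\[
\|E\|+\|E'\|\le K\big(\|\Delta_{t-1}\|+\|\Delta_t\|+\|\Delta_{t+1}\|\big).
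\]
On each side of $[0,w]$, the function $E$ is a constant of norm at most $K\sqrt D$. Hence $\|E(\cdot+\ell)-E\|_2^2\le KD\min(\ell^2,\ell)$, and \eqref{eq:gag} gives $\|E\|_\alpha^2\le KD$. Since $y-g=\Phi\circ y+E$,
\[
\sigma(\alpha)\|y\|_\alpha\le\|y-g\|_\alpha\le\theta\|y\|_\alpha+K\sqrt D .
\]
By Proposition \ref{prop:beta}, $\sigma(\alpha)>\theta$. Therefore $\|y\|_\alpha^2\le KD$.

Let $t_r$ be the last $t$ with $r\in Q_t$. Since $y_r^w=y_r^{t_r}$, the numbers
\[
\zeta_r=\epsilon_r^{t_r}+\nabla_rf(y^w)-\nabla_rf(y^{t_r})
\]
form a subgradient of $F$ at $y^w$. Applying \eqref{eq:morrey} to each function $\nabla_rf\circ y$ gives
\[
\|\zeta\|^2\le2L^2D+Kw^\alpha\|\nabla f\circ y\|_\alpha^2\le Kw^\alpha D .
\]
By strong convexity,
\[
F(y^w)-\min F\le\frac{\|\zeta\|^2}{2(1-\theta)}\le Kw^\alpha\big(F(y^0)-F(y^w)\big).
\]
Rearranging proves the theorem.
\end{proof}

With Proposition \ref{prop:reduce}, this proves Theorem \ref{thm:main}(1).

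\section{The linear rate 2: A lower bound with few halfspaces}

We prescribe a path and its residuals first, and then find a matrix that produces them. Matching a norm estimate in this way is in the spirit of the converse small gain theorems of control theory \cite{MT}. The matrix comes from a case of Krein's extension theorem \cite{Krein}, whose short proof we include.

\begin{lem}\label{lem:krein}
(Symmetric extension) Let $\theta_1>0$, and let $p_j,u_j$, $1\le j\le M$, be vectors in a Euclidean space. Suppose $\langle p_j,u_l\rangle=\langle u_j,p_l\rangle$ for all $j,l$, and $\|\sum a_ju_j\|\le\theta_1\|\sum a_jp_j\|$ for all $a\in\R^M$. Then some symmetric $B$ with $\|B\|\le\theta_1$ satisfies $Bp_j=u_j$ for all $j$.
\end{lem}

\begin{proof}
Enlarge the space, and add components in the new directions to the $u_j$, to get vectors $\tilde u_j$ with the same Gram matrix as the $\theta_1p_j$. The span of the vectors $\theta_1p_j+\tilde u_j$ is orthogonal to the span of the vectors $\theta_1p_j-\tilde u_j$. The operator equal to $\theta_1$ on the first span and to $-\theta_1$ on its orthogonal complement maps $p_j$ to $\tilde u_j$. Compress it to the original space.
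\end{proof}

\subsection{A system driven by one scalar}

Let $\pi_t\in\{0,1\}$ be the parity of the integer $t$. In the next lemma, $G^t$ is the gradient of a quadratic at $Y^t$, under a force $\pi_tb$ that is switched on and off.

\begin{lem}\label{lem:gadget}
(One stage) Suppose $\sigma(\alpha)<\theta_1<1$. There is $K_0$ such that for every $M\ge1$ there are an integer $N$, vectors $b,Y^t,G^t\in\R^N$ for $0\le t\le M$, a symmetric matrix $B$ and a number $\varrho$, with $\|B\|\le\theta_1$, $\|b\|\le K_0$, $|\varrho|\le K_0$ and $Y^0=0$, such that:
\begin{enumerate}
\item $G^t=G^0+(I-B)Y^t+\pi_tb$ and $\langle b,Y^t\rangle+\varrho\pi_t=0$;
\item if $Y_r^t\ne Y_r^{t-1}$, then $G_r^{t-1}=G_r^t=0$;
\item $\|Y^M\|^2\ge M^{1+\alpha}/K_0$.
\end{enumerate}
\end{lem}

\begin{proof}
We define three families of coordinates, each with sequences $Y_j(t)$ and $U_j(t)$. The first two families will have the following property in every coordinate:
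\begin{equation}\label{eq:star}
Y_j(t)\ne Y_j(t-1)\quad\Longrightarrow\quad U_j=Y_j\text{ at times }t-1\text{ and }t .
\end{equation}
Below, $a$ and $a'$ range over vectors in $\R^{\{0,\dots,M\}}$ with zero sum. For a sequence $Z$ we write $Z[a]=\sum_ta_tZ(t)$, and we put $\hat a(\xi)=\sum_ta_te^{-i\xi t}$. No constant depends on $M$.

\textbf{First family.} Take a pair as in Lemma \ref{lem:smooth} such that $u=y-g$ satisfies $\|u\|_\alpha=\theta_0\|y\|_\alpha$ with $\theta_0<\theta_1$. Index the coordinates by $(\ell,\tau)\in(\R\setminus\{0\})\times\R$, with the measure $\mu=|\ell|^{\alpha-1}d\ell\,d\tau$. For $\phi\in C_c^\infty(\R)$, let $H_\phi(t)$ be the function $(\ell,\tau)\mapsto\phi((t-\tau)/\ell)$. Plancherel's theorem in $\tau$ gives
\begin{align}
\langle H_\phi[a],H_\psi[a']\rangle_{L^2(\mu)}&=\frac1{2\pi}\int\hat a\,\overline{\hat a'}\int|\ell|^{1+\alpha}\,\overline{\hat\phi(\ell\xi)}\,\hat\psi(\ell\xi)\,d\ell\,d\xi\label{eq:helix1}\\
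&=\langle\phi,\psi\rangle_\alpha\int\hat a\,\overline{\hat a'}\,|\xi|^{-2-\alpha}d\xi .\label{eq:helix2}
\end{align}
The integral converges because $\hat a(0)=\hat a'(0)=0$. (These curves are screw lines in the sense of \cite{vNS}.)

Choose $\ell_0$ so that $1/\ell_0$ is less than the distance between $\supp g$ and $\supp y'$. Put
\[
Y_1=H_y,\qquad U_1=H_u+E,\qquad E=H_g1_{\{|\ell|\le\ell_0\}} .
\]
Then $Y_1-U_1=H_g1_{\{|\ell|>\ell_0\}}$, and \eqref{eq:star} follows from the choice of $\ell_0$.

The inner integral in \eqref{eq:helix1} is real and even in $\xi$, and remains so when restricted to $|\ell|\le\ell_0$. Hence $\langle Y_1[a],U_1[a']\rangle$ is symmetric in $(a,a')$. For $\phi=\psi=g$, the restricted integral is at most $K\min(1,|\xi|^{-2-\alpha})$. Since $\hat a$ is $2\pi$-periodic, this gives $\|E[a]\|^2\le K\|a\|^2$. By \eqref{eq:helix2}, $\|H_u[a]\|=\theta_0\|Y_1[a]\|$. So for some $K_1>0$,
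\begin{equation}\label{eq:fam1}
\|U_1[a]\|^2\le\theta_1^2\|Y_1[a]\|^2+K_1\|a\|^2 .
\end{equation}
Also by \eqref{eq:helix2}, $\|Y_1(M)-Y_1(0)\|^2$ is a fixed positive multiple of $M^{1+\alpha}$.

These norms and inner products involve only the integrals of finitely many integrable functions, namely the pairwise products of increments of $Y_1$ and $U_1$. The integral of a function with values in a Euclidean space lies in the convex cone generated by its range. So we can replace $\mu$ by a finitely supported positive measure without changing any of these quantities.

\textbf{Second family.} This family pays for the last term of \eqref{eq:fam1}. Its coordinates are the points of a finite probability space. Choose a parity uniformly at random. For the times $t$ of that parity, let $\omega_t$ be independent uniform bits. For the other times, let $\omega_t=0$. With $W^2=8K_1/\theta_1^2$, put
\[
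Y_2(t)=W\big((\pi_t+\omega_t)\bmod2\big),\qquad U_2(t)=W\pi_t .
\]
If $Y_2(t)\ne Y_2(t-1)$, then $\omega_t=\omega_{t-1}$. One of these is $0$, so both are, and \eqref{eq:star} holds. Since $\mathbb E\,Y_2(t)=W(\frac14+\frac12\pi_t)$,
\[
\langle Y_2[a],U_2[a']\rangle=\tfrac12W^2\pi[a]\,\pi[a'],
\]
which is symmetric. Computing the variance given the parity, we get
\begin{equation}\label{eq:fam2}
\theta_1^2\|Y_2[a]\|^2\ge\theta_1^2W^2\|a\|^2/8=K_1\|a\|^2 .
\end{equation}

\textbf{Third family.} This is a single coordinate, with $Y_3(t)=(W/\theta_1)\pi_t$ and $U_3=0$. It satisfies
\begin{equation}\label{eq:fam3}
\|U_2[a]\|^2=\theta_1^2\,Y_3[a]^2 .
\end{equation}

\textbf{The matrix.} Multiply each coordinate of the first two families by the square root of its weight. This gives sequences $Y=(Y_1,Y_2)$ and $U=(U_1,U_2)$ in some $\R^N$. By \eqref{eq:fam1}--\eqref{eq:fam3}, Lemma \ref{lem:krein} applies to the increments of $(Y,Y_3)$ and $(U,0)$. Write the resulting matrix as $\left(\begin{smallmatrix}B&b_0\\b_0^T&\varrho_0\end{smallmatrix}\right)$. With $Y^t=Y(t)-Y(0)$, we have
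\[
U(t)-U(0)=BY^t+(W/\theta_1)\pi_tb_0,\qquad\langle b_0,Y^t\rangle+(W/\theta_1)\varrho_0\pi_t=0 .
\]
Take $G^t=Y(t)-U(t)$, $b=-(W/\theta_1)b_0$ and $\varrho=-(W/\theta_1)^2\varrho_0$. Then (1) holds, (2) is \eqref{eq:star}, and (3) comes from the first family.
\end{proof}

\subsection{Joining the stages}

A stage can be run forwards and then backwards. Its displacement is then a slower and larger oscillation, which can drive another stage.

\begin{lem}\label{lem:path}
(A long path with small residuals) Let $0<\alpha'<\beta(\kappa)$. There are integers $M\ge2$ and $N$, and a constant $K$, such that the following holds for every $k\ge1$. There is a quadratic $f$ on $\R^m$, $m\le2(kN+1)$, whose Hessian $A$ has unit diagonal and spectrum in $[1-\theta,1+\theta]$. There are points $z^0,\dots,z^T$, $T\le mM^k$, and indices $i_1,\dots,i_T$ covering $\{1,\dots,m\}$, such that $z^t-z^{t-1}$ is supported in $\{i_t\}$, and
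\[
\|z^t-z^{t-1}\|\le K,\qquad|\nabla_{i_t}f(z^t)|\le K,\qquad\|z^T-z^0\|^2\ge M^{(1+\alpha')k}.
\]
\end{lem}

\begin{proof}
Choose $\alpha\in(\alpha',\beta(\kappa))$. By Proposition \ref{prop:beta}, there is $\theta_1\in(\sigma(\alpha),\theta)$. With $K_0$ from Lemma \ref{lem:gadget}, fix $\eta\in(0,1)$ such that $\theta_1+3\eta K_0\le\theta$. Apply that lemma with $M$ so large that $\lambda:=\eta\|Y^M\|$ satisfies $\lambda^2\ge M^{1+\alpha'}$. Let $p=Y^M/\|Y^M\|$.

For $z=(z_0,z_1,\dots,z_k)\in\R\times(\R^N)^k$, put $s_0=\eta z_0$ and $s_j=\eta\langle p,z_j\rangle$ for $j\ge1$. Define
\[
f_0(z)=\tfrac12z_0^2+\sum_{j=1}^k\Big(\tfrac12\langle(I-B)z_j,z_j\rangle+\lambda^{j-1}\langle G^0,z_j\rangle+s_{j-1}\langle b,z_j\rangle+\tfrac12\varrho s_{j-1}^2\Big).
\]
Its Hessian is $I-B'$, where $\|B'\|\le\theta_1+2\eta K_0+\eta^2K_0\le\theta$.

We define $z(n)$ for integers $0\le n\le M^k$ one block at a time, maintaining
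\begin{equation}\label{eq:port}
s_j(qM^j)=\lambda^j\pi_q\qquad\text{for integers }q .
\end{equation}
Start with $z_0(n)=\pi_n/\eta$. Let $\iota(q)$, $q\ge0$, be the sequence $0,1,\dots,M,M-1,\dots,0,1,\dots$. It has the same parity as $q$. For $j\ge1$ and $qM^{j-1}\le n\le(q+1)M^{j-1}$, define $\vartheta\in\R$, and then $z_j(n)$, by
\begin{align*}
s_{j-1}(n)&=\lambda^{j-1}\big((1-\vartheta)\pi_q+\vartheta\pi_{q+1}\big),\\
z_j(n)&=\lambda^{j-1}\big((1-\vartheta)Y^{\iota(q)}+\vartheta Y^{\iota(q+1)}\big).
\end{align*}
By \eqref{eq:port} for $j-1$, we have $\vartheta=0$ at the left endpoint and $\vartheta=1$ at the right endpoint, so the definition is consistent. Since $\iota(qM)=M\pi_q$, \eqref{eq:port} holds for $j$.

By Lemma \ref{lem:gadget}(1), $\langle b,z_j\rangle+\varrho s_{j-1}=0$ along the whole path. Thus the $j$th summand of $f_0$ contributes nothing to the gradient in the block $z_{j-1}$. It follows that $\nabla_{z_0}f_0=z_0$, and for $j\ge1$,
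\[
\nabla_{z_j}f_0(z(n))=\lambda^{j-1}\big((1-\vartheta)G^{\iota(q)}+\vartheta G^{\iota(q+1)}\big).
\]
By Lemma \ref{lem:gadget}(2), any coordinate other than $z_0$ that changes between times $n-1$ and $n$ has partial derivative zero at both times. Therefore
\[
\|z(n)-z(n-1)\|_{I-B'}^2=\big\langle z(n)-z(n-1),\nabla f_0(z(n))-\nabla f_0(z(n-1))\big\rangle=\eta^{-2}.
\]
By \eqref{eq:port}, $\|z(M^k)-z(0)\|\ge\lambda^k$.

We make three adjustments. First, freeze and discard the coordinates that never change. This replaces $B'$ by a principal submatrix. Second, duplicate the coordinates. Use the path $(z(n),z(n))$ and the Hessian $A=\left(\begin{smallmatrix}I&-B'\\-B'&I\end{smallmatrix}\right)$, and duplicate the linear term. The gradient along the path is duplicated, and $A$ has unit diagonal and spectrum in $[1-\theta,1+\theta]$.

Third, pass from time $n-1$ to time $n$ by changing one coordinate at a time. Each intermediate point is within a bounded distance of the point at time $n$. There, the partial derivatives of the changed coordinates are $0$ or $1/\eta$. Since $\|A\|\le2$, the stated bounds follow.
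\end{proof}

\subsection{Proof of result}

It remains to show that exact projections stay close to this path.

\begin{thm}\label{thm:lower}
(Slow convergence) Let $0<\alpha<\beta(\kappa)$. For all large $w$ there are linearly independent unit vectors $n_1,\dots,n_m\in\R^m$, with $m\le K(\kappa,\alpha)\log w$ and Gram matrix of condition number at most $\kappa$, with the following property. Some product of $w$ orthogonal projections onto the hyperplanes $n_i^\perp$, in which every hyperplane occurs, is symmetric and has an eigenvalue $\rho\ge1-\frac12w^{-\alpha}$. Moreover, Theorem \ref{thm:main}(2) holds.
\end{thm}

\begin{proof}
Fix $\alpha'\in(\alpha,\beta(\kappa))$. Apply Lemma \ref{lem:path} with the largest $k$ such that $4(kN+1)M^k\le w$. Then $2T\le w$, $m\le K\log w$ and $M^k\ge w/(K\log w)$.

Let $y^0=z^0$, and obtain $y^t$ from $y^{t-1}$ by minimizing $f$ exactly in coordinate $i_t$. Put $h^t=y^t-z^t$ and $\epsilon_t=\nabla_{i_t}f(z^t)$. The vector $h^t-h^{t-1}$ is supported in $\{i_t\}$; call its entry there $\omega_t$. Since $(Ah^t)_{i_t}=-\epsilon_t$ and $A$ has unit diagonal,
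\[
\|h^t\|_A^2-\|h^{t-1}\|_A^2+\omega_t^2=-2\epsilon_t\omega_t\le2\epsilon_t^2+\tfrac12\omega_t^2 .
\]
Summing gives $\|h^T\|_A^2+\frac12\sum_t\omega_t^2\le KT$. Let $y^*$ minimize $f$. Then
\begin{align*}
\|y^0-y^*\|_A^2-\|y^T-y^*\|_A^2&=\sum_t\|y^t-y^{t-1}\|^2\le KT,\\
2\|y^0-y^*\|_A\ge\|y^T-y^0\|_A&\ge\|z^T-z^0\|_A-\sqrt{KT}.
\end{align*}
As $T\le mM^k$, the second line gives $\|y^0-y^*\|_A^2\ge M^{(1+\alpha')k}/K$ for large $w$.

Choose unit vectors $n_i\in\R^m$ with Gram matrix $A$. Under the map $y\mapsto\sum_i(y_i^*-y_i)n_i$, minimization in coordinate $i$ becomes orthogonal projection onto $n_i^\perp$. So the product $P$ of the $T$ projections satisfies
\[
\rho:=\|P\|^2\ge1-KmM^{-\alpha'k}\ge1-\tfrac12w^{-\alpha}
\]
for large $w$. The matrix $P^*P$ is a product of $2T$ of the projections and has eigenvalue $\rho$. Repeat its last factor to reach length $w$.

Finally, let $C_i=\{x:\langle n_i,x\rangle\le0\}$ and $d=\sum_in_i$, so that $P_C(d)=0$. Let $x^0$ be an eigenvector of $P^*P$ for $\rho$ with $0<\|x^0\|^2<1-\theta$. Start from the dual point $e_i=y_in_i$ determined by $d-\sum_iy_in_i=x^0$. Whenever $\|d-\sum_iy_in_i\|^2<1-\theta$, we have $\sum_i(y_i-1)^2<1$, so all $y_i$ are positive. Hence the start is in the local phase, and the constraints $y_i\ge0$ never bind. Each step of Dykstra's algorithm is then the projection of $x$ onto $n_i^\perp$. Each cycle multiplies $x$ by $\rho$, and multiplies $v=\frac12\|x\|^2$ by $\rho^2\ge1-w^{-\alpha}$.
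\end{proof}

\begin{rem}
(Dependent normals) Theorem \ref{thm:main}(1) fails if independence is dropped and $\kappa$ is read as the ratio of the extreme nonzero eigenvalues of the Gram matrix. For $w$ equally spaced lines through the origin of the plane this ratio is $1$, and one sweep in angular order contracts by $\cos^w(\pi/w)=1-\Theta(1/w)$. This example appears in \cite{OZ}.
\end{rem}

\end{document}
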